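\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diag}{diag}

\title{A Local Ostrowski--Reich Theorem for the Relaxed Staircase Iteration in Quasi-Birth-Death Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the staircase fixed point iteration of Gemignani and Meini can be over-relaxed when the parameter $\omega$ is fixed in advance. For every $\omega>1$ there is a positive recurrent quasi-birth-death process with three phases on which the iteration, started from zero, diverges. In contrast, the iteration is locally exponentially convergent for all \emph{reversible} positive recurrent quasi-birth-death processes if and only if $|\omega-1|\le\sqrt2$. The same interval is exact for positive recurrent M/PH/1 and PH/M/1 queues. For periodic parameters, the exact condition is that the mean of $(\omega_k-1)^2$ is at most $2$. The proof identifies the region filled by the eigenvalues of the linearized traditional iteration in the reversible case: it is the union of a half ellipse and a half disc. For nearly singular problems in the three classes we also obtain the exact local convergence rate when the mean is less than $2$.
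\end{abstract}

\section{Introduction}

A quasi-birth-death process (QBD) is an M/G/1-type Markov chain whose level changes by at most one at each step. Away from the boundary, its transition matrix is block tridiagonal and block Toeplitz, with nonnegative blocks $A_{-1},A_0,A_1\in\mathbb R^{n\times n}$. First passage probabilities and the steady state are obtained from the minimal nonnegative solution $G$ of
\begin{equation}\label{maineq}
X=A_{-1}+A_0X+A_1X^2 .
\end{equation}

Fixed point iterations for \eqref{maineq} have inexpensive steps, but need many of them when the drift is small \cite{BLM}. Starting from a staircase splitting, Gemignani and Meini \cite{GM} proposed an accelerated method, which for a QBD reads
\begin{equation}\label{mainit}
\left\{\begin{array}{l}
(I-A_0)Y_k=A_{-1}+A_1X_k^2,\\[2pt]
X_{k+1}=Y_k+\omega_{k+1}(I-A_0)^{-1}A_1(Y_k^2-X_k^2),
\end{array}\right.\qquad k\ge0 .
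\end{equation}
They prove convergence from $X_0=0$ for $\omega_k=\omega\in[0,1]$. Larger parameters are covered only under entrywise inequalities on all the iterates, so that the constant values $1.8$, $1.9$ and $2$, which do well in their experiments, have no a priori guarantee. The comparison theory of \cite{GP} for linear systems also stops at $\omega=1$, where the splittings cease to be regular.

For linear systems, symmetry can take the place of nonnegativity. By the Ostrowski--Reich theorem, SOR applied to a symmetric positive definite matrix converges exactly when $|\omega-1|<1$ \cite{Varga}; an SOR theory for stair matrices is developed in \cite{Lu}. For a Markov chain, symmetry means reversibility. We therefore ask whether \eqref{mainit} can be over-relaxed on all reversible QBDs, and by how much.

We answer this question for local exponential convergence and positive recurrent processes. The exact range is
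\begin{equation}\label{range}
|\omega-1|\le\sqrt2 .
\end{equation}
In particular, it extends beyond $\omega=2$, whatever the number of phases and the drift. The same range is exact for M/PH/1 and for PH/M/1 queues, which in general are not reversible. More generally, parameters $\omega_1,\dots,\omega_m$ repeated cyclically work for every member of one of these classes if and only if $\frac1m\sum_j(\omega_j-1)^2\le2$.

Some structure is indispensable. For every $\omega>1$ we construct a QBD with three phases for which the sequence \eqref{mainit} with $X_0=0$ is unbounded, so the unconditional bound $\omega\le1$ of \cite{GM} is optimal. For every $\omega>1+\sqrt2$ the same happens for an M/PH/1 queue.

The main difficulty is that the derivative of the traditional iteration ($\omega=0$) has complex eigenvalues even for reversible processes. We show that these eigenvalues fill a region bounded by a half ellipse and a half circle. The ellipse comes from a quadratic form estimate, of the kind used for the equation $X+A^*X^{-1}A=Q$ \cite{ERR}. That estimate allows eigenvalues arbitrarily close to an arc of the unit circle, and so justifies no over-relaxation. To obtain the half circle we work in an $\ell^p$ norm whose exponent depends on the eigenvalue, and use a two-point inequality of Liskevich and Perelmuter \cite{LP} (see also \cite{HKV}).

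The polynomial that links the relaxed iteration to the traditional one also governs alternated inertia in optimization. For firmly nonexpansive maps, that method converges in the range corresponding to $1\le\omega\le2$, and its optimal parameter is known for real spectra \cite{IH}. Neither assumption is available here.

Section~\ref{SEC2} fixes the assumptions and linearizes the iteration. The eigenvalues are located in Section~\ref{SEC3}, and Section~\ref{SEC4} provides the extremal examples. Section~\ref{SEC5} determines the admissible parameters and Section~\ref{SEC6} the convergence rate. Section~\ref{SEC7} treats divergence from zero, stochastic starting matrices and a globally convergent restart rule. Section~\ref{SEC8} lists what remains open.

\section{Preliminaries and assumptions}\label{SEC2}

Inequalities and absolute values of matrices are entrywise, and $\B e$ is the vector of all ones. A Z-matrix is a real matrix with nonpositive off-diagonal entries. It is a nonsingular M-matrix if it has a nonnegative inverse. We use the following standard properties of a nonsingular M-matrix $M$ \cite[Chapter~6]{BP}. Its determinant is positive, and $\B h^TM>0$ for some $\B h>0$. Every Z-matrix $M'\ge M$ is a nonsingular M-matrix. If $M$ is symmetric, it is positive definite. Finally, a comparison of Neumann series shows that, for a complex diagonal matrix $\Delta$,
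\begin{equation}\label{compar}
\re\Delta\ge0\quad\Longrightarrow\quad M+\Delta\text{ is nonsingular and }|(M+\Delta)^{-1}|\le M^{-1}.
\end{equation}

All QBDs in this paper satisfy the following condition, which is what we mean by positive recurrence.
\begin{enumerate}
\item[A1.] The matrix $A=A_{-1}+A_0+A_1$ is irreducible and stochastic, and the drift $\B v^T(A_1-A_{-1})\B e$ is negative, where $\B v$ is the stationary vector of $A$.
\end{enumerate}
Under [A1], $G$ is the only stochastic solution of \eqref{maineq}, and $I-A_0-A_1(I+G)$ is a nonsingular M-matrix \cite[Chapter~4]{BLM}. Hence $I-A_0$ and $K=I-A_0-A_1G$ are nonsingular M-matrices, and $KG=A_{-1}$. Moreover, the traditional iteration $X_{k+1}=F(X_k)$, where
\[
F(X)=(I-A_0)^{-1}(A_{-1}+A_1X^2),
\]
and the $U$-based iteration $X_{k+1}=(I-A_0-A_1X_k)^{-1}A_{-1}$ both converge to $G$ from $X_0=0$ \cite{BLM}.

We consider three classes of QBDs.
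\begin{enumerate}
\item[R.] There are a positive diagonal matrix $\Pi=\diag(\pi_i)$ and $r\in(0,1)$ such that $\Pi A_0=A_0^T\Pi$ and $\Pi A_1=rA_{-1}^T\Pi$.
\item[Q1.] $A_1$ is diagonal and $A_{-1}$ has rank one.
\item[Q2.] $A_{-1}$ is diagonal and $A_1$ has rank one.
\end{enumerate}
Condition [R] is detailed balance with weight $r^\ell\pi_i$ at level $\ell$ and phase $i$, and we call these QBDs \emph{reversible}. Uniformized M/PH/1 and PH/M/1 queues are the members of [Q1] and [Q2], respectively, in which the diagonal block is a positive multiple of $I$.

Since $Y_k=F(X_k)$, the scheme \eqref{mainit} is $X_{k+1}=F_{\omega_{k+1}}(X_k)$, with
\[
F_\omega=(1-\omega)F+\omega\,F\circ F .
\]
Set $B=(I-A_0)^{-1}A_1$. The derivative of $F$ at $G$ is the map $J(E)=B(GE+EG)$, and that of $F_\omega$ is $f_\omega(J)$, where
\[
f_\omega(z)=z(1-\omega+\omega z).
\]
Let $\Sigma$ be the spectrum of $J$. The matrix of $J$ is $I\otimes BG+G^T\otimes B$. Reducing $G^T$ to Schur form, as in \cite{GM}, gives
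\begin{equation}\label{sigma}
\Sigma=\bigcup_{\lambda\in\operatorname{spec}G}\operatorname{spec}\bigl(B(G+\lambda I)\bigr).
\end{equation}
Here $|B(G+\lambda I)|\le B(G+I)$, and $\lambda=1$ occurs. Therefore the spectral radius $\rho_0$ of $B(G+I)$ belongs to $\Sigma$ and is the spectral radius of $J$. The regular splitting theorem gives $\rho_0<1$, and we write $\varepsilon=1-\rho_0$. Also,
\begin{equation}\label{mmat}
\rho(I-A_0)-A_1(I+G)\text{ is a nonsingular M-matrix for all }\rho>\rho_0,
\end{equation}
because it is a Z-matrix with nonnegative inverse.

\begin{definition}
A \emph{cycle} is a vector $\B\omega=(\omega_1,\dots,\omega_m)\in\mathbb R^m$, used in \eqref{mainit} with $\omega_{k+m}=\omega_k$. It is \emph{stable} for a given QBD if
\[
\rho_{\B\omega}:=\max_{z\in\Sigma}\ \prod_{j=1}^m|f_{\omega_j}(z)|^{1/m}<1 .
\]
\end{definition}

The number $\rho_{\B\omega}^m$ is the spectral radius of the derivative at $G$ of a full cycle. Thus stability is equivalent to local exponential convergence: there are $L$ and $\sigma<1$ such that $\|X_k-G\|\le L\sigma^k\|X_0-G\|$ for all $X_0$ near $G$. In this case $\rho_{\B\omega}$ is the supremum of $\limsup_k\|X_k-G\|^{1/k}$ over the sequences \eqref{mainit} that converge to $G$ \cite[Section~10.1]{OR}.

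\section{Location of the eigenvalues}\label{SEC3}

For $|b|\le\frac12$ put $\chi(b)=\sqrt{\frac14-b^2}$, and define
\[
\mathcal E=\Bigl\{a+\ii b:\ |b|\le\tfrac12,\ \ -\sqrt2\,\chi(b)\le a-\tfrac12\le\chi(b)\Bigr\}.
\]
This region is bounded on the left by half of an ellipse with foci $0$ and $1$, and on the right by half of the circle $\Gamma=\{z:|z-\frac12|=\frac12\}$.

\begin{theorem}\label{thloc}
For a QBD in {\rm[R]}, {\rm[Q1]} or {\rm[Q2]}, every $z\in\Sigma$ satisfies $z\in\mathcal E$ and $z+\varepsilon\in\mathcal E$.
\end{theorem}

\subsection{The reversible case}

We first prove a nonsingularity criterion. It interpolates between diagonal dominance, at $\theta=0$, and positivity of a quadratic form, at $\theta=\pm\pi/2$.

\begin{lemma}\label{lemkey}
Let $S$ be a symmetric Z-matrix, $T$ a Z-matrix and $C\ge0$, and set $W=T-C$. Assume that $S+W$ is a nonsingular M-matrix and that $\B w^TW\B w\ge0$ for all $\B w\ge0$. Then $S+e^{\ii\theta}(T-\mu C)$ is nonsingular for all $|\theta|<\pi/2$ and all complex $\mu$ with $|\mu|\le1$.
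\end{lemma}

\begin{proof}
Choose $\B h>0$ with $\B h^T(S+W)>0$. Multiplying all the matrices on both sides by $\diag(\B h)$ preserves the hypotheses, so we may assume that $\B e^T(S+W)>0$.

Put $s=\cos\theta\in(0,1]$. Given $\B x\ne0$, write $x_i=w_i^{1+s}\zeta_i$ with $w_i\ge0$ and $|\zeta_i|=1$. Define $y_i=w_i^{1-s}\zeta_i$, where $0^0=1$, and $\B d=(w_i^2)_i$. We claim that
\begin{align}
\re\bigl(e^{-\ii\theta}\B y^*S\B x\bigr)&\ge s\,\B e^TS\B d,\label{in1}\\
\re\bigl(\B y^*(T-\mu C)\B x\bigr)&\ge s\,\B e^TW\B d.\label{in2}
\end{align}
The sum of the right-hand sides is positive, so the claim implies that $\B x$ is not in the kernel. By continuity, it suffices to prove the claim for $\B w>0$.

The diagonal entries of $S$ contribute equally to the two sides of \eqref{in1}. For $i<j$, write $w_j/w_i=e^\tau$ and $\bar\zeta_i\zeta_j=e^{\ii\varphi}$. Then $\bar y_ix_j+\bar y_jx_i=2w_iw_j\cosh(s\tau+\ii\varphi)$. The Cauchy--Schwarz inequality and $|\sinh s\tau|\le s|\sinh\tau|$ give
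\begin{align*}
\re\bigl(e^{-\ii\theta}\cosh(s\tau+\ii\varphi)\bigr)
&=\cos\theta\,\cosh(s\tau)\cos\varphi+\sin\theta\,\sinh(s\tau)\sin\varphi\\
&\le\bigl(s^2+\sinh^2(s\tau)\bigr)^{1/2}\le s\cosh\tau .
\end{align*}
Hence
\begin{equation}\label{twopoint}
\re\bigl(e^{-\ii\theta}(\bar y_ix_j+\bar y_jx_i)\bigr)\le s(w_i^2+w_j^2).
\end{equation}
Multiplying by $S_{ij}=S_{ji}\le0$ and summing proves \eqref{in1}.

For \eqref{in2}, note that $w_i^{1-s}w_j^{1+s}\le(1-s)w_iw_j+sw_j^2$, with equality if $i=j$. The signs of the entries of $T$ and $C$ now yield
\[
\re\bigl(\B y^*(T-\mu C)\B x\bigr)\ge\sum_{i,j}W_{ij}w_i^{1-s}w_j^{1+s}
\ge(1-s)\,\B w^TW\B w+s\,\B e^TW\B d,
\]
and $\B w^TW\B w\ge0$.
\end{proof}

Inequality \eqref{twopoint} is a form of \cite[Lemma~2.2]{LP} for the exponent $p=2/(1+s)$. The additional point in Lemma~\ref{lemkey} is that the nonsymmetric part obeys \eqref{in2} with the same factor $s$. For this reason only the sum $S+W$ needs to be an M-matrix.

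\begin{proof}[Proof of Theorem~\ref{thloc} under {\rm[R]}]
Set $D=\Pi(I-A_0)$, $C=\Pi A_1$, $U=CG$ and $V=\Pi K=D-U$. Then $D$ is symmetric and $\Pi A_{-1}=r^{-1}C^T$. The $U$-based iterates from zero satisfy
\[
CX_{k+1}=r^{-1}C(D-CX_k)^{-1}C^T .
\]
By induction each $CX_k$ is symmetric, and so is the limit $U$. Thus $V$ is a symmetric nonsingular M-matrix, hence positive definite. From $VG=r^{-1}C^T$ we obtain $C=rG^TV$ and $U=rG^TVG$. In particular, $U$ is positive semidefinite. The Cauchy--Schwarz inequality for the inner product defined by $V$ gives
\begin{equation}\label{cs}
|\B x^*C\B x|^2\le r\,(\B x^*U\B x)(\B x^*V\B x)\le\tfrac r4(\B x^*D\B x)^2,\qquad \B x\in\mathbb C^n .
\end{equation}

Let $z=a+\ii b\in\Sigma$. By \eqref{sigma}, we have $(zD-U-\lambda C)\B x=0$ for some $|\lambda|\le1$ and some $\B x$ with $\B x^*D\B x=1$. With $w=\B x^*U\B x\in[0,1]$, inequality \eqref{cs} gives $|z-w|^2\le rw(1-w)$. In particular, $|b|<\frac12$. The identity
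\begin{equation}\label{ell}
|z-w|^2-w(1-w)=2\Bigl(w-\frac{2a+1}4\Bigr)^2+\frac12\Bigl(a-\frac12\Bigr)^2+b^2-\frac14
\end{equation}
then shows that $a-\frac12\ge-\sqrt2\,\chi(b)$.

It remains to prove $a+\varepsilon-\frac12\le\chi(b)$. With $c=a-\chi(b)$, this says that $c+\frac12\le\rho_0$. Suppose instead that $c+\frac12>\rho_0$, and write $z=c+\frac12e^{\ii\theta}$ with $|\theta|<\pi/2$. If $c\le0$, then $|z|\ge c+\frac12>\rho_0$, which is impossible. Hence $c>0$, and $S=cD-U$ is a symmetric Z-matrix. Take $T=\frac12D$. The quadratic form of $T-C$ is nonnegative by \eqref{cs}, and
\[
S+T-C=\Pi\bigl[(c+\tfrac12)(I-A_0)-A_1(I+G)\bigr]
\]
is a nonsingular M-matrix by \eqref{mmat}. By Lemma~\ref{lemkey}, the matrix
\[
S+e^{\ii\theta}\bigl(T-\lambda e^{-\ii\theta}C\bigr)=zD-U-\lambda C
\]
is nonsingular, a contradiction.
\end{proof}

\subsection{The case of phase-type queues}

The disc bounded by $\Gamma$ lies in $\mathcal E$. Therefore the next result completes the proof of Theorem~\ref{thloc}.

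\begin{proposition}\label{propq}
Under {\rm[Q1]} or {\rm[Q2]}, the set $\Sigma$ lies in the closed disc with diameter $[0,\rho_0]$.
\end{proposition}

\begin{proof}
We may assume $\rho_0>0$. A number $z\neq0$ lies in the disc if and only if $\re(1/z)\ge1/\rho_0$.

Under [Q1], write $A_{-1}=\B t\B g^T$ with $\B t,\B g\ge0$ and $\B g^T\B e=1$. Since $G=K^{-1}A_{-1}$ is stochastic, $G=\B e\B g^T$. Thus only $\lambda=0$ and $\lambda=1$ can occur in \eqref{sigma}. The matrix $BG$ has rank at most one and $0\le BG\le B(G+I)$, so its eigenvalues lie in $[0,\rho_0]$.

For $\lambda=1$, put $M(s)=I-A_0-sA_1$. Where $M(s)$ is nonsingular, define $\psi(s)=\B g^TM(s)^{-1}A_1\B e$ and $\phi(s)=\B g^TM(s)^{-1}\B t$. Since $M(s)\B e=\B t+(1-s)A_1\B e$, we have
\begin{equation}\label{secular}
\phi(s)=1+(s-1)\psi(s),\qquad \det\bigl(M(s)-sA_1G\bigr)=\bigl(1-s\psi(s)\bigr)\det M(s).
\end{equation}
Suppose that $z=1/s$ is an eigenvalue of $B(G+I)$ with $\re s<1/\rho_0$. Choose $\sigma$ with $\max(1,\re s)<\sigma<1/\rho_0$. By \eqref{mmat}, both $M(\sigma)-\sigma A_1G$ and $M(\sigma)$ are nonsingular M-matrices. Their determinants are positive, so $\psi(\sigma)<1/\sigma$ and
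\[
\phi(\sigma)<2-1/\sigma<2-\rho_0 .
\]
Since $A_1$ is diagonal, \eqref{compar} shows that $M(s)$ is nonsingular and $|\phi(s)|\le\phi(\sigma)$. But \eqref{secular} gives $\psi(s)=z$ and $\phi(s)=2-z$. Hence $|2-z|<2-\rho_0$, contradicting $|z|\le\rho_0$.

Under [Q2], write $B=\B b\B g^T$ with $\B b,\B g\ge0$. Then $\rho_0=\B g^T(G+I)\B b$, and the only eigenvalue of $B(G+\lambda I)$ that can be nonzero is
\begin{equation}\label{q2eig}
\rho_0-a+a\lambda,\qquad a=\B g^T\B b\in[0,\rho_0].
\end{equation}
It suffices to show that the eigenvalues of $G$ lie in the disc with diameter $[0,1]$. Let $\re s<1$ and $\sigma=\max(0,\re s)$. The Z-matrix $K-\sigma A_{-1}=K(I-\sigma G)$ has a nonnegative inverse. Since $A_{-1}$ is diagonal, \eqref{compar} shows that $K-sA_{-1}=K(I-sG)$ is nonsingular, as required.
\end{proof}

\section{Extremal examples}\label{SEC4}

Let $N\ge2$, let $Z$ be the cyclic shift of order $N$, given by $(Z\B x)_i=x_{i+1}$, and let $\zeta\ne1$ be an $N$th root of unity. The vector $\B u=(\zeta,\zeta^2,\dots,\zeta^N)^T$ satisfies $Z\B u=\zeta\B u$, $\B u^*Z=\zeta\B u^*$ and $\B e^T\B u=0$.

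\medskip\noindent\textbf{Example 1.} For $0<p<\frac12$ and $0\le\tau\le1$, let
\[
P=\tau Z+\frac{1-\tau}N\B e\B e^T,\qquad A_{-1}=(1-p)P^T,\quad A_0=0,\quad A_1=pP .
\]
The drift is $2p-1<0$, and [R] holds with $\Pi=I$ and $r=p/(1-p)$.

\medskip\noindent\textbf{Example 2.} For $0<\delta,p<1$, consider the two choices
\[
\text{(a)}\ \ C_0=0,\ C_1=(1-\delta)Z;\qquad
\text{(b)}\ \ C_0=(1-\delta)(1-p)Z,\ C_1=(1-\delta)pI .
\]
Let $c$ be the row sum of $C_1$, and let $\B e_1$ be the first unit vector of $\mathbb R^N$. For $0<\nu<\frac12$, define on the phases $0,1,\dots,N$
\[
A_{-1}=\begin{bmatrix}1-\nu-\nu^2&0\\ \delta\B e_1&0\end{bmatrix},\quad
A_0=\begin{bmatrix}0&\nu^2\B e^T/N\\ \delta(\B e-\B e_1)&C_0\end{bmatrix},\quad
A_1=\begin{bmatrix}\nu&0\\0&C_1\end{bmatrix}.
\]
Their sum is irreducible and stochastic, with stationary vector proportional to $(\delta,\nu^2\B e^T/N)$. The drift has the sign of
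\begin{equation}\label{drift}
\delta(2\nu+\nu^2-1)+\nu^2(c-\delta/N).
\end{equation}
Thus [A1] holds when $\nu$ is small enough. In that case $G=\B e\B e_0^T$, where $\B e_0$ is the unit vector of phase $0$. The vector $\B x=(0,\B u^T)^T$ satisfies $A_{-1}\B x=G\B x=0$ and $B\B x=z_*\B x$, where
\begin{equation}\label{zstar}
\text{(a)}\ \ z_*=(1-\delta)\zeta,\qquad
\text{(b)}\ \ z_*=\frac{(1-\delta)p}{1-(1-\delta)(1-p)\zeta}.
\end{equation}
Hence $z_*\in\Sigma$.

Case (b) belongs to [Q1]. Multiply $A_{-1}$, $I-A_0$ and $A_1$ on the left by the same diagonal matrix with entries in $(0,1]$. This preserves [A1] and does not change $F$, and we can choose the matrix so that $A_1$ becomes a multiple of $I$. So case (b) may be regarded as an M/PH/1 queue.

\begin{proposition}\label{propsharp}
For a class of QBDs, consider the closure of the union of the sets $\Sigma$ over the class.
\begin{enumerate}
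\item For reversible QBDs, it equals $\mathcal E$.
\item For M/PH/1 queues, and for PH/M/1 queues, it contains $\Gamma$.
\item For all QBDs, it contains the unit circle.
\end{enumerate}
\end{proposition}

\begin{proof}
1. In Example~1, the traditional iterates from zero are circulant. Hence $A_1X_k\B u=w_k\B u$, where $w_0=0$ and $w_{k+1}=p(1-p)\tau^2+w_k^2$. The limit is $w=\frac12\bigl(1-\sqrt{1-4p(1-p)\tau^2}\bigr)$, and $w+p\tau\zeta$ is an eigenvalue of $B(G+I)$. Let $p\to\frac12$ and vary $\tau$ and $\zeta$. It follows that the closure contains all the circles
\[
|z-w|^2=w(1-w),\qquad 0\le w\le\tfrac12 .
\]
These circles cover $\mathcal E$. Indeed, for $z=a+\ii b\in\mathcal E$, the expression \eqref{ell} is nonnegative at $w=0$. It is nonpositive at $w=(2a+1)/4\in[0,\frac12]$ if $a\le\frac12$, and at $w=\frac12$ if $a\ge\frac12$. So it vanishes somewhere in $[0,\frac12]$. The reverse inclusion is Theorem~\ref{thloc}.

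2. In Example~2(b), $1/z_*\to\zeta+(1-\zeta)/p$ as $\delta\to0$. Given $y>0$, take $\zeta=e^{2\pi\ii/N}$ and $p=2\pi/(Ny)$. As $N\to\infty$, the last expression tends to $1-\ii y$. The points $1/(1-\ii y)$ and their conjugates are dense in $\Gamma$, which proves the claim for M/PH/1 queues.

Now interchange $A_{-1}$ and $A_1$ in Example~2(b). By \eqref{drift}, the new process satisfies [A1] if $\nu$ is fixed and $\delta$ is small. After row scaling it is a PH/M/1 queue. Its upward block annihilates $\B x$, so its traditional iterates from zero satisfy $X_k\B x=z_*\B x$ for $k\ge1$. Hence $z_*$ is an eigenvalue of its matrix $G$. In \eqref{q2eig} we may take $\B g=\B e_0$, and then $1-\nu-\nu^2\le a\le\rho_0<1$. Thus $\Sigma$ has a point within $2(\nu+\nu^2)$ of $z_*$. Let $\delta\to0$, then $\nu\to0$, and conclude as before.

3. Use Example~2(a) with $\delta\to0$.
\end{proof}

\section{The range of the relaxation parameter}\label{SEC5}

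Put $q_\beta(z)=z-\beta(1-z)$, so that $f_\omega=q_0\,q_{\omega-1}$. In this section we need the following lemma only for $\alpha=0$; positive $\alpha$ will give the convergence rate.

\begin{lemma}\label{lempoly}
Let $0\le\alpha\le\frac15$, and let $\beta_1,\dots,\beta_m$ be real numbers such that $\alpha^2+\frac1m\sum_j\beta_j^2\le2$. Then
\[
|q_\alpha(z)|\prod_{j=1}^m|q_{\beta_j}(z)|^{1/m}<1,\qquad z\in\mathcal E\setminus\{1\}.
\]
\end{lemma}

\begin{proof}
The polynomial $q_\alpha^m\prod_jq_{\beta_j}$ is not constant and equals $1$ at $z=1$. By the maximum principle, it suffices to consider boundary points $z\ne1$. By the arithmetic--geometric mean inequality, it suffices to show there that $|q_\alpha|^2Q<1$, where $Q=\frac1m\sum_j|q_{\beta_j}|^2$. We use the identity
\begin{equation}\label{qid}
|q_\beta(z)|^2=|z|^2+\beta^2|1-z|^2+\beta\bigl(|z|^2+|1-z|^2-1\bigr).
\end{equation}

On $\Gamma$, put $y=|1-z|^2>0$, so that $|z|^2=1-y$. Then $|q_\alpha|^2=1-(1-\alpha^2)y$ and $Q\le1+(1-\alpha^2)y$. The product is less than $1$.

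On the half ellipse, write $z=\frac12-\frac v{\sqrt2}\pm\frac\ii2\sqrt{1-v^2}$ with $0\le v\le1$. Then $|z|=\frac1{\sqrt2}-\frac v2$ and $|1-z|=\frac1{\sqrt2}+\frac v2$, and the coefficient of $\beta$ in \eqref{qid} is $v^2/2\ge0$. The mean of the $\beta_j$ is at most $\sqrt2$, so $Q\le|q_{\sqrt2}|^2$. Also $|q_\alpha|\le|q_{1/5}|$. Hence
\[
|q_\alpha|\sqrt Q\le|q_{1/5}|\,|q_{\sqrt2}|\le\tfrac54|q_{1/5}|^2+\tfrac15|q_{\sqrt2}|^2=:g(v).
\]
Each $|q_\beta|^2$ is a quadratic in $v$ with leading coefficient $(1+\beta)^2/4$, so $g$ is convex. Finally,
\[
g(0)=\frac{19}{20},\qquad
g(1)=\frac54\Bigl(\frac{3\sqrt2-2}5\Bigr)^2+\frac15\Bigl(\frac12+\sqrt2\Bigr)^2=\frac{31-8\sqrt2}{20}<1 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thmain}
Let $\B\omega=(\omega_1,\dots,\omega_m)$ be a cycle, and assume {\rm[A1]} throughout.
\begin{enumerate}
\item Fix one of the following classes: {\rm[R]}, {\rm[Q1]}, {\rm[Q2]}, the M/PH/1 queues or the PH/M/1 queues. The cycle is stable for every member of the class if and only if
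\begin{equation}\label{ms}
\kappa:=\frac1m\sum_{j=1}^m(\omega_j-1)^2\le2 .
\end{equation}
\item The cycle is stable for every QBD if and only if $\sum_j\omega_j(\omega_j-1)\le0$.
\end{enumerate}
For a constant parameter, the two conditions are $|\omega-1|\le\sqrt2$ and $0\le\omega\le1$, respectively.
\end{theorem}

\begin{proof}
1. By Theorem~\ref{thloc} and $\rho_0<1$, we have $\Sigma\subset\mathcal E\setminus\{1\}$. If $\kappa\le2$, stability follows from Lemma~\ref{lempoly} with $\alpha=0$ and $\beta_j=\omega_j-1$. Conversely, for $z\in\Gamma$ and $y=|1-z|^2$, identity \eqref{qid} gives
\begin{equation}\label{circle}
\prod_j|f_{\omega_j}(z)|^2=\prod_j(1-y)\bigl(1-y+(\omega_j-1)^2y\bigr)=1+m(\kappa-2)y+O(y^2).
\end{equation}
If $\kappa>2$, this exceeds $1$ for small $y>0$. By Proposition~\ref{propsharp}, some member of the class then has $\rho_{\B\omega}>1$.

2. For $|z|=1$ we have $|f_\omega(z)|^2=1+\omega(\omega-1)|1-z|^2$. If $\sum_j\omega_j(\omega_j-1)\le0$, the arithmetic--geometric mean inequality gives $\prod_j|f_{\omega_j}|\le1$ on the unit circle. The product vanishes at $0$, so it is less than $1$ in the open unit disc, which contains $\Sigma$. If the sum is positive, the product exceeds $1$ at points $z\ne1$ of the unit circle near $1$, and Proposition~\ref{propsharp} applies.
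\end{proof}

\begin{remark}\label{remsmall}
Few phases are needed to come close to the threshold. In Example~1 with $\tau=1$ we have $G=Z^T$ and $p(1+\zeta)\in\Sigma$. Take $N=8$, $\zeta=e^{\pi\ii/4}$ and $\omega=5/2$. As $p\to\frac12$, formula \eqref{circle} gives $|f_\omega(p(1+\zeta))|^2\to1.0098\ldots$. So $\omega=5/2$ is unstable for a reversible QBD with eight phases.
\end{remark}

\section{The convergence rate}\label{SEC6}

For QBDs, the rate estimate of \cite{GM} is $f_\omega(\rho_0)=\rho_0(1-\omega\varepsilon)$. It is proved there when the parameters are eligible, which forces monotone iterates, and a further entrywise condition holds. The second inclusion of Theorem~\ref{thloc} gives the same value without those assumptions.

\begin{theorem}\label{thrate}
Consider a QBD in {\rm[R]}, {\rm[Q1]} or {\rm[Q2]} with $\varepsilon=1-\rho_0\le\frac16$. Assume that $\omega_j\varepsilon<1$ for all $j$, and that
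\begin{equation}\label{ratecond}
\Bigl(\frac\varepsilon{1-\varepsilon}\Bigr)^2+\frac1m\sum_{j=1}^m\Bigl(\frac{\omega_j}{1-\omega_j\varepsilon}-1\Bigr)^2\le2 .
\end{equation}
Then $\rho_{\B\omega}=\rho_0\prod_j(1-\omega_j\varepsilon)^{1/m}$. In particular, $\rho_\omega=\rho_0(1-\omega(1-\rho_0))$ for every constant $\omega\in[0,2]$ whenever $\rho_0\ge11/12$.
\end{theorem}

\begin{proof}
Put $\alpha=\varepsilon/(1-\varepsilon)\le\frac15$ and $\beta_j=\omega_j/(1-\omega_j\varepsilon)-1$. Direct substitution gives
\[
q_\alpha(z+\varepsilon)=\frac z{\rho_0},\qquad
q_{\beta_j}(z+\varepsilon)=\frac{1-\omega_j+\omega_jz}{1-\omega_j\varepsilon}.
\]
The product of these two numbers is $f_{\omega_j}(z)/f_{\omega_j}(\rho_0)$. For $z\in\Sigma$ we have $z+\varepsilon\in\mathcal E$. By Lemma~\ref{lempoly}, the maximum defining $\rho_{\B\omega}$ is therefore attained at $z=\rho_0$. If $\varepsilon\le1/12$ and $0\le\omega\le2$, the left-hand side of \eqref{ratecond} is at most $1/121+49/25<2$.
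\end{proof}

The ratio $\log\rho_{\B\omega}/\log\rho_0$ is the asymptotic number of traditional steps that one step of \eqref{mainit} replaces. It equals $2$ for $\omega=1$. Let $\bar\omega$ be the mean of the $\omega_j$.

\begin{corollary}\label{corspeed}
Fix a cycle, and take a sequence of QBDs in {\rm[R]}, {\rm[Q1]} or {\rm[Q2]}, of arbitrary sizes, with $\rho_0\to1$. If $\kappa\le2$, then
\[
\limsup\frac{\log\rho_{\B\omega}}{\log\rho_0}\le1+\bar\omega\le2+\sqrt2 .
\]
If $\kappa<2$, the ratio converges to $1+\bar\omega$.
\end{corollary}

\begin{proof}
Since $\rho_0\in\Sigma$, we have $\rho_{\B\omega}\ge\rho_0\prod_j|1-\omega_j\varepsilon|^{1/m}$. This gives the first inequality. The second follows from $\bar\omega-1\le\sqrt\kappa$. If $\kappa<2$, then \eqref{ratecond} holds for small $\varepsilon$, and Theorem~\ref{thrate} applies.
\end{proof}

Constant parameters approaching $1+\sqrt2$ thus come arbitrarily close to the best gain allowed by \eqref{ms}. For finite linear systems with real Jacobi eigenvalues, the analysis in \cite{GM} turns a spectral gap $\varepsilon$ into one of order $\sqrt\varepsilon$. No cycle that is stable on all reversible QBDs has this effect on \eqref{mainit}.

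\section{The choice of the starting matrix}\label{SEC7}

\subsection{The case $X_0=0$}

An unstable fixed point may still attract particular starting matrices. We show that the customary choice $X_0=0$ does not avoid the instability.

\begin{theorem}\label{thzero}
For every constant $\omega>1$ there is a positive recurrent QBD with three phases for which the sequence \eqref{mainit} with $X_0=0$ is unbounded. For every constant $\omega>1+\sqrt2$ there is a positive recurrent M/PH/1 queue for which it is unbounded.
\end{theorem}

\begin{proof}
We use Example~2. For the first claim take case (a) with $N=2$, and note that $f_\omega(-1)=2\omega-1>1$. For the second take case (b). By \eqref{circle} and the proof of Proposition~\ref{propsharp}, we can choose $N$, $\zeta$ and $p$ so that $\lim_{\delta\to0}|f_\omega(z_*)|>1$. In both cases $z_1=c/(c+\delta)$ tends to $1$ from below as $\delta\to0$. Fix $\delta$ so small that
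\[
0<f_\omega(z_1)<1<|f_\omega(z_*)| .
\]
Only $\nu$ remains to be chosen. Below, the constants in $O(\cdot)$ are independent of $\nu$ and $k$.

The matrices $X=(\xi,\B x^T)^T\B e_0^T$, with $\xi\in\mathbb R$ and $\B x\in\mathbb R^N$, satisfy $X^2=\xi X$ and form a subspace invariant under $F$. Put $\mu=\B e^T\B x/N$ and $d=\B u^*\B x$, and use primes for the corresponding quantities of $F(X)$. The equation $(I-A_0)F(X)=A_{-1}+\xi A_1X$ gives
\begin{align}
1-\xi'&=\nu(1-\xi^2)+\nu^2(1-\mu'),\label{e1}\\
(c+\delta)\mu'&=\delta\xi'+\delta(1-\xi')/N+c\,\xi\mu,\label{e2}\\
d'&=z_*\xi d+\gamma(1-\xi'),\label{e3}
\end{align}
where $\gamma=\delta\,\B u^*(I-C_0)^{-1}\B e_1\ne0$.

By \eqref{e1} and \eqref{e2}, $F_\omega$ induces a polynomial map of $(\xi,\mu)$ alone. It fixes $(1,1)$, and its coefficients are continuous in $\nu\ge0$. For $\nu=0$ the equations become $\xi'=1$ and $1-\mu'=z_1(1-\xi\mu)$. In that case the derivative of the induced map at $(1,1)$ has eigenvalues $0$ and $f_\omega(z_1)$, and the orbit of the origin converges to $(1,1)$. By continuity, some ball around $(1,1)$, in a suitable norm, is mapped into itself for all small $\nu$, and the orbit of the origin enters it within a fixed number of steps. Hence the coordinates $\xi,\mu$ of $X_k$, $Y_k$ and $F(Y_k)$ are bounded uniformly in $k$ and in small $\nu$.

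Equation \eqref{e1} now gives $1-\xi=O(\nu)$ for all $Y_k$ and $F(Y_k)$, and therefore for $X_k$ with $k\ge1$. A second application gives
\[
1-\xi=\begin{cases}\nu+O(\nu^2)&\text{for }Y_0,\\ O(\nu^2)&\text{for }Y_k,\ k\ge1,\text{ and for }F(Y_k),\ k\ge0.\end{cases}
\]
Let $d_k$ be the coordinate $d$ of $X_k$. From \eqref{e3} we obtain
\begin{align*}
d_1&=(1-\omega+\omega z_*)\gamma\nu+O(\nu^2),\\
d_{k+1}&=\bigl(f_\omega(z_*)+O(\nu)\bigr)d_k+O(\nu^2),\qquad k\ge1 .
\end{align*}
Thus there are constants $\lambda>1$ and $L$ such that $|d_{k+1}|\ge\lambda|d_k|-L\nu^2$ for $k\ge1$ and small $\nu$. The coefficient of $\nu$ in $d_1$ is nonzero. So for small $\nu>0$ we have both [A1] and $|d_1|>L\nu^2/(\lambda-1)$. It follows that $|d_k|\to\infty$.
\end{proof}

For stable cycles, a restart rule turns local convergence into convergence from zero. Define
\[
\res(X)=\|F(X)-X\|_\infty+\|X\B e-\B e\|_\infty+\|\min(X,0)\|_\infty ,
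\]
where the minimum is entrywise. Let $S_j$ be the iterates \eqref{mainit} from zero with $\omega=1$. For $j=0,1,\dots$, run the cycle from $X_0=S_j$, and pass to the next $j$ at the first $k\ge1$ with $\res(X_k)>1/k$.

\begin{proposition}\label{proprestart}
Under {\rm[R]}, {\rm[Q1]} or {\rm[Q2]}, let the cycle satisfy \eqref{ms}. Then there are finitely many restarts, and the last run converges to $G$ with $\limsup_k\|X_k-G\|^{1/k}\le\rho_{\B\omega}$.
\end{proposition}

\begin{proof}
The function $\res$ is locally Lipschitz and vanishes at $G$. Also $S_j\to G$, because $F_1=F\circ F$. By stability, there are $L$ and $\sigma<1$ such that, for large $j$,
\[
\res(X_k)\le L\sigma^k\|S_j-G\|\le1/k,\qquad k\ge1 .
\]
Hence some run is never abandoned. Along it $\res(X_k)\to0$, so the entries are bounded below and the row sums are bounded. The run is therefore bounded, and each of its limit points is a stochastic solution of \eqref{maineq}, hence equals $G$. The rate follows from the description of $\rho_{\B\omega}$ in Section~\ref{SEC2}.
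\end{proof}

\subsection{The case $X_0$ stochastic}

The iteration preserves the relation $X\B e=\B e$. With a stochastic start, only the restriction of $J$ to $\{E:E\B e=0\}$ matters. This does not enlarge the range \eqref{ms} for reversible QBDs.

Indeed, in Example~1 with $0<\tau<1$, the matrix $G$ is positive and circulant. Thus all matrices near $G$ with unit row sums are stochastic. In the notation of the proof of Proposition~\ref{propsharp}, we have $\B u^TG=\lambda\B u^T$ with $\lambda=w\zeta/(p\tau)$. The matrix $E=\B e\B u^T$ satisfies $E\B e=0$ and $J(E)=p(1+\lambda)E$. As $\tau\to1$ and $p\to\frac12$, this eigenvalue tends to $(1+\zeta)/2$. These points are dense in $\Gamma$, so \eqref{circle} again gives instability whenever $\kappa>2$.

\section{Conclusion and Future Work}\label{SEC8}

The largest constant parameter for which the relaxed staircase iteration is stable on all positive recurrent QBDs is $1$. On reversible QBDs, M/PH/1 queues and PH/M/1 queues it is $1+\sqrt2$, and no periodic choice that is stable on one of these classes has a larger mean.

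Apart from Proposition~\ref{proprestart}, the convergence results are local. We do not know whether, on these classes, the iteration converges from $X_0=0$ without restarts for all $1<\omega\le1+\sqrt2$. It would also be useful to find structural conditions that allow over-relaxation for M/G/1-type chains with longer upward jumps, which cannot be reversible.

\end{document}
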